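# Approximate Comparison of Rotated and Dilated Polygonal Regions of a Table in Subpolynomial Amortized Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketches make it cheap to compare two upright rectangles of equal size in a large table. The regions that matter in a geographic table, however, have slanted boundaries, and similar regions may differ in size and orientation. We study queries that specify a polygon and an affine map, and ask for the $L_p$ distance between the data in the polygon and the data in its image.

For a square table of $N$ entries and any fixed $p>0$, we give a randomized algorithm that answers adaptively chosen queries with $V$ vertices in total in time $(N+V)N^{o(1)}$. The maps may be arbitrary rotations, dilations by any factor up to the side of the table, or more general affine maps of bounded condition number. Inputs have $O(\log N)$ bits. The error in the $p$th power of the distance is at most any fixed fraction of its value on a slightly larger polygon, whose boundary lies a fixed fraction of one cell further out. A query may also rescale and shift the values. With polynomial preprocessing, we obtain space $N^{1+o(1)}$ and worst-case query time $N^{o(1)}$ per vertex.

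## 1. Introduction

A table of call volumes indexed by latitude and longitude is a map. An algorithm that mines it compares many pairs of regions, and one comparison may involve millions of entries. Cormode, Indyk, Koudas and Muthukrishnan [10] showed how to avoid this cost. After near-linear preprocessing, their sketches approximate the $L_p$ distance, $0<p\le2$, between any two upright rectangles of the same dimensions in polylogarithmic time. They point out that applications may involve arbitrary portions of a table, and may call for dilation or scaling before the distance is taken. Their algorithms do not cover these cases, and two obstacles stand in the way.

First, *how can a region with a slanted boundary be handled?* At the resolution of one cell, a large triangle in an $n\times n$ table needs $\Theta(n)$ upright rectangles.

Second, *how can differently aligned regions be compared?* Sketches of two regions are comparable when matching points receive the same random coefficients. A Fourier transform produces the sketches of all translates together, but it must be repeated for each rotation and dilation. There are about $n^2$ distinguishable choices of these, and about $n^4$ linear maps. Uniform sampling ignores alignment, but it fails on similar regions whose differences are concentrated in a few places.

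Regard the table as a function $Z$ on the plane that is constant on each cell, and let $N=n^2$. For a polygon $C$ and an affine map $g$, put
$$D(C,g)=\int_C |Z(x)-Z(gx)|^p\,dx .$$
When $C$ is a subtable and $g$ is an integer translation, this is the $p$th power of the distance in [10]. Let $C^\sigma=C+[-\sigma,\sigma]^2$ be $C$ with a margin of $\sigma\le 1$ cells. Our results, for fixed $p>0$ and inputs of $O(\log N)$ bits, are the following.

1. We answer each query $(C,g)$, with high probability, by a number $\hat D$ such that
$$D(C,g)\le \hat D\le D(C,g)+\epsilon\,D(C^\sigma,g).\tag{1}$$
The linear part of $g$ may have any norm between $1$ and $n$, and any condition number up to $\kappa$. Rotations, reflections and dilations have $\kappa=1$. Adaptively chosen queries with $V\le N^{O(1)}$ vertices in all take total time
$$\left(N\kappa^2/\sigma^2+V/\epsilon^2\right)2^{O(\log^{2/3}N)}$$
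(Theorem 11). The same holds with any metric of polynomially bounded aspect ratio in place of $|a-b|$.

2. A query may also supply a gain and an offset to be applied to the values of one region (Theorem 12).

3. Polynomial preprocessing makes the bound per vertex worst-case, in space $N\kappa^2\sigma^{-2}\,2^{O(\log^{2/3}N)}$ (Theorem 13).

The guarantee (1) implies that $\hat D$ is within a factor $1+\epsilon$ of $D(C^t,g)$ for some $t\in[0,\sigma]$. It is not always a relative error for $C$ itself, and in this respect it is weaker than the guarantee of [10] for rectangles. The margin can be far smaller than the resolution of the data, say a hundredth of a cell.

The method is to remember comparisons. Suppose that a chain of earlier comparisons leads from one region to another, and that their maps compose to $g$. The triangle inequality then shows where the two regions can differ, and we sample there. If no adequate chain is found, we recurse on smaller pieces and remember the result. Two facts make this rare. Parallelograms of all sizes, orientations and aspect ratios fall into only $N^{1+o(1)}$ classes of nearly equal ones, provided they are not much thinner than a cell. Within a class, $N^{o(1)}$ stored closed chains suffice to correct the map of a chain to inverse-polynomial accuracy.

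## 2. Related Work

The sketches of [10] use stable distributions [17]. For $p>2$, sketches chosen independently of the data need polynomial size [6]. That bound does not apply here, because we keep the table. Approximating the distances from one pattern to all shifts of a text is well studied, for $L_p$ [21], for Hamming distance [12] and for general metrics [11]. Exact Hamming distance queries between substrings are treated in [8]. All of this work concerns translations.

Pattern matching under rotations [1] and affine maps [16] has polynomial-time algorithms that search over the distinguishable transformations. Fast-Match [19] evaluates a transformation by uniform sampling, so its error is proportional to the area times the range of the values. We know of no earlier method that achieves (1) with almost linear space and subpolynomial time per query, even for translated triangles or rotated squares. Tolerance at the boundary is familiar from approximate range searching [4], where the margin is a fraction of the diameter of the region. Ours is a fraction of a cell.

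Several ingredients have known ancestors.

- The near-linear count of thin rectangles underlies fast approximate Radon transforms [9] and multiscale detection [3].
- Our covering of a triangle is in the spirit of economic cap coverings [5].
- Lemma 5 is a simplified form of the incremental pivot hierarchy of [13], which builds on [2].
- Lemma 6 adapts the sifting procedure for permutation groups [20, 14] to a continuous group. Its tradeoff resembles that of [7].
- Reusing comparisons through transitivity appears for string equality in [15].
- Estimating a quantity by sampling from a sum that dominates it is due to Karp, Luby and Madras [18].

## 3. Envelopes: Definition and Computation

An envelope will be a function that dominates the pointwise difference between two regions, has a comparable integral, and is easy to sample from.

### 3.1. Preliminaries

The function $Z$ is constant on each cell $[i,i+1)\times[j,j+1)$ and takes a default value outside $[0,n)^2$. Entries are compared by a symmetric function $f\ge 0$ with $f(a,a)=0$ and
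$$f(a,c)\le K\,(f(a,b)+f(b,c))$$
for a constant $K\ge1$. Any fixed positive power of a metric qualifies. We assume that, after rescaling, the nonzero values of $f$ lie in $[N^{-O(1)},1]$. This holds for $|a-b|^p$ on integers of $O(\log N)$ bits. From now on, $D(C,g)=\int_C f(Z(x),Z(gx))\,dx$.

**Definition 1** *Fix $\kappa\ge1$ and $0<\sigma\le1$. A* query *is a simple polygon $C$ and an affine map $g$, with $C,g(C)\subseteq[0,n]^2$, whose singular values $s_1\ge s_2$ satisfy $1\le s_1\le n$ and $s_1/s_2\le\kappa$.*

To use a contraction, exchange the two regions. All coordinates and coefficients, and the parameters $\kappa,\sigma,\epsilon$, are rationals of $O(\log N)$ bits. The queries have $N^{O(1)}$ vertices in total.

We charge unit cost for real arithmetic, square roots, rounding a polynomially bounded number, drawing a uniform real, and evaluating $f$. The notation $O^*(\cdot)$ hides a factor $2^{O(\log^{2/3}N)}$. High probability means $1-N^{-c_0}$ for any prescribed constant $c_0$. We take $N$ to be large.

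**Parameters.** Let $\zeta=N^{-c}$, for a constant $c$ fixed in the proof of Theorem 11. Set
$$\tau=\zeta/N,\quad \Lambda=\lceil2\log_2(34/\tau)\rceil,\quad k=\lceil\log_2^{1/3}N\rceil,\quad B=\lceil N^{1/k}\rceil,\quad J=10^k,$$
$$\delta=\frac1{8\Lambda J},\qquad \sigma'=\frac{\sigma}{8\Lambda},\qquad b_0=\frac{\sigma'}{2^k\kappa B},\qquad R=20n .$$
Let $T=\lceil N^{c'/k}\rceil$, where $c'$ is a sufficiently large constant chosen after $c$. Put $\Gamma=K^{\lceil\log_2J\rceil}$. By repeated halving, the value of $f$ on the ends of a chain of at most $J$ steps is at most $\Gamma$ times the sum over its steps. Each of $B$, $T$, $1/\delta$ and $(\Gamma J)^k$ is $O^*(1)$.

**Windows.** A *window* is an invertible affine map $\varphi$ from a reference plane to the plane of the table. We write affine maps as $3\times3$ matrices and put $|h|=\|h-I\|$, using the operator norm. Since $1+|hh'|\le(1+|h|)(1+|h'|)$, the formula
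$$\operatorname{dist}(\varphi,\varphi')=\ln\bigl(1+\max\{|\varphi^{-1}\varphi'|,\ |\varphi'^{-1}\varphi|\}\bigr)$$
defines a metric on windows. It is left-invariant: $\operatorname{dist}(\gamma\varphi,\gamma\varphi')=\operatorname{dist}(\varphi,\varphi')$ for every invertible affine $\gamma$. A window is *admissible* if $\varphi(0)\in[-R,R]^2$ and the singular values of its linear part lie in $[b_0,R]$.

On the reference plane we use the weight $w(u)=2^{-\|u\|_1}$ and the ball $\Omega=\{u:\|u\|_1\le\Lambda\}$. We have $\int w<9$, and the integral of $w$ outside $\Omega$ is at most $\tau$. Define
$$F_{\varphi,\psi}(u)=f(Z(\varphi u),Z(\psi u)),\qquad d(\varphi,\psi)=\int wF_{\varphi,\psi}.$$
The gradual decay of $w$ lets a comparison be reused after both windows have moved slightly.

### 3.2. Envelope Definition

**Definition 2** *An* envelope of mass $M$ *is a function $m\ge0$ on the plane together with two procedures. One evaluates $m$. The other outputs a random point with density $m/M$, and outputs nothing with the remaining probability. The* deficit *of $m$ for a pair $(\varphi,\psi)$ is $\int(wF_{\varphi,\psi}-m)_+$.*

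The zero function is an envelope of mass $0$. Envelopes can be added and multiplied by positive constants, and their masses follow suit. Restricting an envelope to a set leaves its mass unchanged, since samples outside the set are discarded. For affine $h$, the envelope $m\circ h$ has mass $M/|\det h|$.

Let $G\ge0$ be a function that we can evaluate. A *trial* for $G$ draws a point $u$ and returns $M\min\{1,G(u)/m(u)\}$, or $0$ if no point is produced. Its value lies in $[0,M]$ and its mean is $\int\min\{G,m\}$.

**Combining smaller envelopes.** For integers $q_1,q_2\ge2$ and $j\in\mathbb Z^2$, let
$$c_j(v)=\bigl((j_1+v_1)/q_1,\ (j_2+v_2)/q_2\bigr).$$
The *children* of $(\varphi,\psi)$ are the pairs $(\varphi c_j,\psi c_j)$ for which $c_j([0,1)^2)$ meets $\Omega$. There are $O(\Lambda^2q_1q_2)$ of them.

**Lemma 3** *Let $A\ge1$. Suppose each child has an envelope $m_j$ of mass at most $A(d(\varphi c_j,\psi c_j)+\zeta)$ and deficit at most $A\tau$. Then these combine into an envelope for $(\varphi,\psi)$ of mass at most $400A(d(\varphi,\psi)+\zeta)$ and deficit at most $97A\tau$. Evaluating it at a point evaluates at most one $m_j$.*

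**Proof:** Put $\omega_j=w(c_j(0))$. Define $m(c_jv)=8\omega_jm_j(v)$ for $v\in[0,1)^2$, and $m=0$ elsewhere. For such $v$ we have $w(c_jv)\le2\omega_j\le8\omega_jw(v)$.

For $q\ge2$ and real $x$,
$$\frac1q\sum_{i\in\mathbb Z}2^{-|i|/q}\le\frac12+\frac2{\ln2},\qquad
\sum_{i\in\mathbb Z}2^{-|i|/q-|qx-i|}\le2^{-|x|}\sum_{i\in\mathbb Z}2^{-|qx-i|/2}\le7\cdot2^{-|x|}.$$
Hence $\sum_j\omega_j/(q_1q_2)\le12$ and $\sum_j\omega_jw(c_j^{-1}u)\le49w(u)$. By a change of variables, the second inequality gives
$$\sum_j\frac{\omega_j}{q_1q_2}\,d(\varphi c_j,\psi c_j)\le49\,d(\varphi,\psi).$$
So the mass is at most $8A(49\,d(\varphi,\psi)+12\zeta)$. The deficit is at most $96A\tau$ on $\Omega$ and $\tau$ outside it. □

### 3.3. Reusing Earlier Comparisons

**Labels.** Windows have six degrees of freedom, but at a coarse resolution there are hardly more of them than there are cells.

**Lemma 4** *Each admissible window can be given, in $O^*(1)$ time, one of $W=O^*(N\kappa^2/\sigma^2)$ labels, so that windows with the same label are at distance at most $\delta$.*

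**Proof:** Let $L$ be the linear part of $\varphi$. Suppose that an entry of largest absolute value lies in the first row. The other case is symmetric, and the label records which case holds. In some order, the columns of $L$ are $(x,tx)$ and $(y,ty+z)$, with $|y|\le|x|$ and $|t|\le1$. Here $|x|\le R$, and $|z|=|\det L|/|x|$ lies between $b_0$ and $2|x|$.

Round $|x|$ and $|z|$ down to powers of two $a$ and $b$, so that $b\le 2a$. Round $t$ down to a multiple $\hat t$ of $b/a$. Define the linear map
$$E(v)=\bigl(v_1/a,\ (v_2-\hat tv_1)/b\bigr).$$
The entries of $EL$ are bounded in absolute value by $2,2,2,4$, and $|\det EL|\ge1$. Therefore $\|(EL)^{-1}\|\le6$. The label consists of $a$, $b$, $\hat t$, and the six entries of $EL$ and $E\varphi(0)$ rounded down to multiples of $\delta/15$.

If $\varphi'$ has the same label, the top two rows of $\varphi^{-1}\varphi'-I$ are
$$(EL)^{-1}\,[\,EL'-EL,\ \ E\varphi'(0)-E\varphi(0)\,].$$
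Their norm is at most $6\sqrt6\,\delta/15\le\delta$. By symmetry, $\operatorname{dist}(\varphi,\varphi')\le\delta$.

For fixed $a,b$ there are $O(a/b)$ slopes $\hat t$, $O(\delta^{-4})$ rounded matrices, and $O(\delta^{-2}R^2/(ab))$ rounded centers. The product is $O(\delta^{-6}R^2/b^2)$, in which the length $a$ has cancelled. Summing over $a$ and over $b\ge b_0/2$ gives the bound. □

**Short walks between labels.** We choose $c'$ large enough that $W\le T^k$.

**Lemma 5** *There is a deterministic structure that stores edges between labels and behaves as follows. Given labels $x,y$, it either returns a walk from $x$ to $y$ of fewer than $5^k$ stored edges, or fails. When it fails, an edge $xy$ may be inserted. At most $2WT$ edges are ever inserted, and each operation takes $O^*(1)$ time.*

**Proof:** Maintain sets $V_0\supseteq V_1\supseteq\cdots$, where $V_0$ contains all labels and the others start empty. Records are created on first use. At rank $i$, each $v\in V_i$ has a list of at most $T$ other members of $V_i$, with a walk to each. It may also have an *owner* and a *parent* in $V_{i+1}$. It has a parent exactly when its list is full. The ancestors of $x$ are $x_0=x$ and, where defined, the rank-$i$ parent $x_{i+1}$ of $x_i$.

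To connect $x$ and $y$, look for a rank at which $x_i=y_i$, or at which one of $x_i,y_i$ lists the other. Concatenate the stored walks if there is such a rank, and fail otherwise.

To insert $xy$, take the largest $i$ for which both ancestors exist. One of them, say $x_i$, has no parent. Add $y_i$ to its list, with the walk that runs from $x_i$ to $x$, along the new edge, and from $y$ to $y_i$. This entry is new because the search failed. If the list is now full, there are two cases.

- If some member has an owner at rank $i$, that owner becomes the parent of $x_i$. It is reached by two list walks.
- Otherwise $x_i$ joins $V_{i+1}$, becomes its own parent, and becomes the owner of every member of its list.

Different owners own disjoint sets of size $T$, so $|V_i|\le W/T^i$. Lists at rank $k-1$ therefore never fill. Each insertion uses one list position, and there are at most $\sum_iT|V_i|\le2WT$ positions.

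Let $u_i$ bound the length of the walk from $x$ to $x_i$. List walks at rank $i$ have length at most $2u_i+1$, so we can take $u_0=0$ and $u_{i+1}=u_i+2(2u_i+1)$. This gives $2u_i+1=5^i$. A returned walk has length less than $2\cdot5^{k-1}$. □

**Correcting the map of a walk.** A *link* is a stored pair $(\varphi,\psi)$ of admissible windows, viewed as an edge between their labels. Its map is $\psi\varphi^{-1}$. Traversed backwards, it is the pair $(\psi,\varphi)$. The map of a walk is the composition of the maps of its links, with the first link applied first.

Consider a walk $(\varphi_1,\psi_1),\dots,(\varphi_t,\psi_t)$ from the label of $\varphi$ to the label of $\psi$. Put $\chi_0=\varphi$ and $\chi_i=\psi_i\varphi_i^{-1}\chi_{i-1}$. Left invariance gives $\operatorname{dist}(\chi_i,\psi_i)=\operatorname{dist}(\chi_{i-1},\varphi_i)$. Since $\psi_i$ and $\varphi_{i+1}$ share a label, induction yields
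$$\operatorname{dist}(\chi_{i-1},\varphi_i)\le i\delta,\qquad \operatorname{dist}(\chi_t,\psi)\le(t+1)\delta.\tag{2}$$
Thus a short walk carries $\varphi$ near $\psi$. For a large window the remaining error can still be many cells. The next lemma makes it negligible.

**Lemma 6** *There is a deterministic structure that stores links and behaves as follows. A search for an admissible pair $(\varphi,\psi)$ either fails, or returns a walk of fewer than $J$ links from the label of $\varphi$ to the label of $\psi$ whose map $\gamma$ satisfies*
$$|\psi^{-1}\gamma\varphi|\le2T^{-k}.$$
*When the search fails, the pair may be inserted as a link. At most $O^*(W)$ links are ever inserted, and each operation takes $O^*(1)$ time.*

**Proof:** Let $x,y$ be the labels of $\varphi,\psi$. Ask the structure of Lemma 5 for a walk from $x$ to $y$. If it fails, the search fails, and an insertion is passed to that structure. Otherwise let $\gamma_0$ be the map of the walk, and put $\rho_0=\gamma_0^{-1}\psi\varphi^{-1}$.

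Let $\varphi_x$ be the first window encountered with label $x$, and write $\tilde\rho=\varphi_x^{-1}\rho\varphi_x$. By (2) and left invariance,
$$\operatorname{dist}(\rho_0\varphi_x,\varphi_x)\le2\delta+\operatorname{dist}(\psi,\gamma_0\varphi)\le(5^k+2)\delta\le1/8 .$$
Hence $|\tilde\rho_0|\le1/2$.

The label $x$ has a table of *slots* at each depth $j=0,\dots,k-1$. A map $\rho$ with $|\tilde\rho|\le T^{-j}/2$ belongs to the slot obtained by rounding the six free entries of $\tilde\rho$ down to multiples of $T^{-j-1}/12$. There are $O(T^6)$ slots at each depth. A slot is either empty or holds a closed walk at $x$ whose map belongs to it.

For $j=0,1,\dots,k-1$, inspect the slot of $\rho_j$ at depth $j$. If it is empty, fail. Otherwise let $\lambda_j$ be the map of the walk it holds, and put $\rho_{j+1}=\lambda_j^{-1}\rho_j$. The process can continue, because
$$|\tilde\rho_{j+1}|\le\|\tilde\lambda_j^{-1}\|\,\|\tilde\rho_j-\tilde\lambda_j\|\le2\cdot\tfrac14T^{-j-1}.$$

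Suppose the search fails at depth $j$ and the pair is inserted. We have
$$\rho_j=\lambda_{j-1}^{-1}\cdots\lambda_0^{-1}\gamma_0^{-1}(\psi\varphi^{-1}).$$
This is the map of a closed walk at $x$: follow the new link, then the reversals of the walks for $\gamma_0,\lambda_0,\dots,\lambda_{j-1}$. Store that walk in the empty slot. By induction, walks stored at depth $j$ have length at most $2^j5^k$. Every insertion fills a slot or is an insertion in Lemma 5, so there are $O(kWT^6)$ in all.

Suppose instead that all $k$ slots are occupied. Return the walks for $\lambda_{k-1},\dots,\lambda_0,\gamma_0$, in this order. Their total length is less than $2^k5^k=J$. Their map is $\gamma=\gamma_0\lambda_0\cdots\lambda_{k-1}$, and $\psi=\gamma\rho_k\varphi$. Since $\operatorname{dist}(\varphi,\varphi_x)\le\delta$,
$$|\varphi^{-1}\rho_k\varphi|\le e^{2\delta}|\tilde\rho_k|\le T^{-k}.$$
The inverse of this matrix is $\psi^{-1}\gamma\varphi$, which therefore satisfies the stated bound. □

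**From a walk to an envelope.**

**Lemma 7** *Suppose a search for $(\varphi,\psi)$ succeeds. Suppose each link has an envelope of mass at most $r$ and deficit at most $\theta$, where $\theta\ge\tau$. Then the returned walk gives an envelope for $(\varphi,\psi)$ of mass at most $4\Gamma Jr$ and deficit at most $6\Gamma J\theta$.*

**Proof:** Use the notation of (2) and let $h_i=\varphi_i^{-1}\chi_{i-1}$. Then $\chi_{i-1}=\varphi_ih_i$ and $\chi_i=\psi_ih_i$, so
$$F_{\chi_{i-1},\chi_i}=F_{\varphi_i,\psi_i}\circ h_i .$$
By (2), $|h_i|\le1/(4\Lambda)$. It follows that $|\det h_i|\ge1/2$. It also follows that $\|h_iu-u\|_1\le1$, and hence $w(u)\le2w(h_iu)$, for $u\in\Omega$. The chain $\chi_0,\dots,\chi_t,\psi$ has at most $J$ steps, so on $\Omega$
$$wF_{\varphi,\psi}\le2\Gamma\sum_{i=1}^t(wF_{\varphi_i,\psi_i})\circ h_i+\Gamma F_{\chi_t,\psi}.\tag{3}$$

By Lemma 6, for $u\in\Omega$ the points $\chi_tu$ and $\psi u$ are within $4R\Lambda T^{-k}$ of each other. The last term of (3) therefore vanishes unless $\psi u$ is this close to a grid line. The set $\psi(\Omega)$ lies in a square of side $2R\Lambda$, and $|\det\psi|\ge b_0^2$. So the exceptional points $u$ have area $O(R^3\Lambda^3T^{-k}/b_0^2)$, which is at most $\tau$ when $c'$ is large.

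Take $m=2\Gamma\sum_im_i\circ h_i$, where $m_i$ is the envelope of the $i$th link. Its mass is at most $4\Gamma Jr$. By (3), its deficit is at most $4\Gamma J\theta+\Gamma\tau$ on $\Omega$, and it is at most $\tau$ outside. □

### 3.4. Computing Envelopes

**Tiles.** Fix a query $(C,g)$. A *root tile* is a window $\varphi$ with $\varphi(\Omega)\subseteq C^\sigma$ whose linear part has orthogonal columns, of lengths $a\ge b\ge\sigma'$ in that order. Note that $a\le n$.

We subdivide a tile as in Lemma 3. We take $q_1=B$, and we take $q_2=B$ if $b>a/B$ and $q_2=2$ otherwise. The resulting windows $\varphi c_j$ are again called tiles. Their columns are orthogonal, and the first is still at least as long as the second. The *level* of a tile is $\max\{0,\lceil\log_B(s_1a)\rceil\}$. It is at most $k$ and drops by one at each subdivision. Tiles of level $0$ are not subdivided.

When $g$ is a strong dilation, a tile of positive level can be much smaller than a cell. We then replace it by a magnified copy that shows the same data.

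**Lemma 8** *Let $\varphi$ be a tile of positive level. Then $g\varphi$ is admissible, and we can compute an admissible window $\varphi^*$ with $Z(\varphi^*u)=Z(\varphi u)$ for all $u\in\Omega$.*

**Proof:** For a root tile $\varphi_0$, both $\varphi_0(\Omega)$ and $g\varphi_0(\Omega)$ lie in $[-2n,3n]^2$. In the reference plane of $\varphi_0$, the center of any descendant has $\ell_1$ norm at most $(\Lambda+1)(1+\frac12+\cdots)\le4\Lambda$. Hence the centers of $\varphi$ and $g\varphi$ lie in $[-13n,13n]^2$, and their linear parts have norm at most $5n$.

Once $b>a/B$ holds, it holds for all descendants. Until then, $b$ is only halved. Therefore
$$b\ge\min\{2^{-k}\sigma',\ a/B\}.\tag{4}$$
We have $s_2\ge s_1/\kappa\ge1/\kappa$, and $s_1a>1$ at positive levels. So the smaller singular value of $g\varphi$ is at least $s_2b\ge b_0$.

If $a\ge1/(8\Lambda)$, take $\varphi^*=\varphi$. Otherwise let $\eta=1/(8\Lambda a)>1$ and treat each coordinate of the table separately. If $x_0$ is that coordinate of $\varphi(0)$, the set $\varphi(\Omega)$ projects into $[x_0-a\Lambda,\,x_0+a\Lambda]$. If this interval contains an integer $z$, apply $x\mapsto z+\eta(x-z)$. If not, apply $x\mapsto\lfloor x_0\rfloor+\frac12+\eta(x-x_0)$. Both maps preserve $\lfloor x\rfloor$ on the interval. Let $\varphi^*$ be $\varphi$ followed by these two coordinate maps.

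In either case the longer column of $\varphi^*$ has length at least $1/(8\Lambda)$. By (4), the shorter has length at least $\min\{2^{-k}\sigma',1/(8\Lambda B)\}\ge b_0$. Each coordinate of the center has moved by at most $1$. □

An envelope for either of $(\varphi,g\varphi)$ and $(\varphi^*,g\varphi)$ thus serves for the other, with at most $\tau$ added to its deficit.

**The procedure.** Put $A_\ell=4(25600\,\Gamma J)^\ell$. Then $A_k=O^*(1)$, so $A_k\tau\le\zeta$ for large $N$. The *scales* are the $O(\log N)$ numbers $\zeta,2\zeta,4\zeta,\dots$ up to $N$. For each level $\ell\ge1$ and scale $r$, keep one structure of Lemma 6, shared by all queries. Each link in it will carry an envelope of mass at most $r$.

Given a tile $\varphi$ of level $\ell$, put $\psi=g\varphi$.

If $\ell=0$, return $wF_{\varphi,\psi}$ restricted to $\Omega$. Both linear parts have norm at most $1$, so $F_{\varphi,\psi}$ is constant on the faces of an arrangement of $O(\Lambda)$ lines in $\Omega$. Refine it by the unit grid of the reference plane. Sample by rejection from the step function that replaces $w$ by its supremum on each unit square. This takes polylogarithmic time and gives mass at most $4d(\varphi,\psi)$ and deficit at most $\tau$.

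If $\ell\ge1$, put $H=400A_{\ell-1}$ and proceed as follows.

1. Search for $(\varphi^*,\psi)$ at every scale of level $\ell$. If all searches fail, go to step 3. Otherwise take the least successful scale $r$ and form the envelope $m$ of Lemma 7.
2. Use fresh trials to compute an estimate $\hat I$ of $I=\int\min\{wF_{\varphi,\psi},m\}$ to within $r/(16H)$. If $\hat I+2\zeta\ge r/(4H)$, return $m$.
3. Call the procedure on the children and combine the results by Lemma 3. Let $r'$ be the least scale that is at least the resulting mass. Insert $(\varphi^*,\psi)$, with this envelope, at level $\ell$ and scale $r'$. Return the envelope.

**Theorem 9** *Consider $Q\le N^{O(1)}$ calls on adaptively chosen root tiles. With high probability, every call at level $\ell$ returns an envelope of mass at most $A_\ell(d(\varphi,g\varphi)+\zeta)$ and deficit at most $A_\ell\tau$. Each envelope can be evaluated and sampled in $O^*(1)$ time. The total time is $O^*(W+Q)$, and the stored data occupy $O^*(W)$ space.*

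**Proof:** Suppose first that all estimates in step 2 are accurate. We prove the bounds on mass and deficit by induction over completed calls. Level $0$ was treated above. Write $d=d(\varphi,\psi)$.

By Lemma 3, step 3 produces mass at most $H(d+\zeta)$ and deficit at most $97A_{\ell-1}\tau$. These satisfy the claim. Since $d<9$, the scale $r'$ exists. As an envelope for the link $(\varphi^*,\psi)$, the deficit is at most $100A_{\ell-1}\tau$.

By Lemma 7, the envelope of step 1 has deficit at most $600\Gamma JA_{\ell-1}\tau+\tau\le A_\ell\tau\le\zeta$. Hence $d-\zeta\le I\le d$. If step 2 returns, then $d+2\zeta\ge3r/(16H)$, and so $r\le16H(d+\zeta)$. The returned mass is at most $4\Gamma Jr\le A_\ell(d+\zeta)$.

Next we show that the insertion in step 3 is always permitted. This is clear if all searches failed. Otherwise step 2 did not return, so
$$d+\zeta\le I+2\zeta<\frac{5r}{16H}<\frac r{2H}.$$
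Thus $r/2$ is a scale and exceeds the new mass, which gives $r'<r$. The search at scale $r'$ failed, by the minimality of $r$. The recursive calls change only lower levels, so it still fails.

Every execution of step 3 therefore ends in an insertion permitted by Lemma 6. There are $O(k\log N)$ structures, so step 3 runs $O^*(W)$ times, whatever the queries are. Each run makes $O(\Lambda^2B^2)$ calls and stores their results by reference to existing links. This gives $O^*(W+Q)$ calls and $O^*(W)$ space.

Evaluating an envelope of level $\ell$ evaluates at most $J$ envelopes of level $\ell-1$, and $J^k=O^*(1)$. Sampling follows a single branch through the levels. By Hoeffding's inequality, $O((\Gamma JH)^2\log N)=O^*(1)$ trials in step 2 give any prescribed inverse-polynomial failure probability. So a call costs $O^*(1)$ apart from its recursive calls.

The trials are fresh, so this failure bound holds conditionally on the entire history. Only polynomially many estimates are made up to the first inaccurate one. A union bound completes the proof. □

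## 4. Comparing Regions

### 4.1. Covering a Triangle

**Lemma 10** *Let $\Delta\subseteq C$ be a triangle. In polylogarithmic time we can find $Y=O(\log^4N)$ root tiles $\varphi_i$ such that the rectangles $\varphi_i([-1,1]^2)$ cover $\Delta$.*

**Proof:** At a vertex $z$ with edge vectors $e_1,e_2$, write points as $z+t_1e_1+t_2e_2$. The sets $\{t_1,t_2\ge0,\ t_1+t_2\le2/3\}$ for the three vertices cover $\Delta$, so it suffices to treat one of them.

Let $t_0=\sigma/(20\Lambda n)$. Cut both axes at $0$ and at the points $t_0(1+\frac1{12\Lambda})^i$, $i\ge0$. Keep the boxes whose lower corner satisfies $t_1+t_2\le2/3$. There are $O(\Lambda^2\log^2(1/t_0))$ of them.

Enlarge such a box by the factor $2\Lambda$ about its center. Each coordinate stays above $-\Lambda t_0$, and exceeds that of the original lower corner by at most $1/12$. Raising negative coordinates to zero therefore gives a point of $\Delta$. So the enlarged box lies within Euclidean distance $2\sqrt2\,\Lambda t_0n<\sigma/2$ of $\Delta$.

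In the plane of the table the box is a parallelogram $x+L[-1,1]^2$. Let $a_1\ge a_2$ be the semi-axes of the image of the unit disc under $L$. Take the rectangle centered at $x$, aligned with these axes, with half-sides $\sqrt2a_1+\sigma'$ and $\sqrt2a_2+\sigma'$. It contains the parallelogram. Its $\Lambda$-fold enlargement lies within distance $\sqrt2\Lambda\sigma'<\sigma/2$ of $x+2\Lambda L[-1,1]^2$, and hence in $C^\sigma$. The window that maps $[-1,1]^2$ onto this rectangle, long side first, is a root tile. □

### 4.2. Answering Queries

**Theorem 11** *Under the assumptions of Section 3.1, any adaptively chosen sequence of queries with $V$ vertices in total can be answered online in time $O^*(N\kappa^2/\sigma^2+V/\epsilon^2)$, so that every answer satisfies*
$$D(C,g)\le\hat D\le D(C,g)+\epsilon D(C^\sigma,g).$$
*The data stored between queries occupy $O^*(N\kappa^2/\sigma^2)$ space. These statements hold with high probability.*

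**Proof:** Assume $\epsilon\le1/2$. Let $C$ have $v$ vertices, and triangulate it in $O(v\log v)$ time without adding vertices. Write $F(x)=f(Z(x),Z(gx))$ and $D^+=D(C^\sigma,g)$.

There is a number $\mu=N^{-O(1)}$, independent of the query, such that $D^+$ and the integral of $F$ over each triangle $\Delta$ are either zero or at least $\mu$. To see this, intersect $\Delta$ or $\Delta^\sigma$ with one cell and with the preimage of another. The result is a convex polygon whose vertices have $O(\log N)$ bits, so its area is zero or at least $N^{-O(1)}$. On it $F$ is constant, and is zero or at least $N^{-O(1)}$.

Put $P=4A_kY=O^*(1)$. Choose the constant $c$ in $\zeta=N^{-c}$ so that
$$vP^2R^2\zeta\le\epsilon\mu/8\tag{5}$$
for all queries. This choice is not circular, since $P,R\le N$ for large $N$.

For each triangle $\Delta$, compute envelopes $m_i$ for the tiles of Lemma 10, and set
$$m_\Delta=4\sum_im_i\circ\varphi_i^{-1}.$$
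On $\Delta$ we have $4\sum_iw\circ\varphi_i^{-1}\ge1$. Since $\varphi_i(\Omega)\subseteq C^\sigma$, we also have $|\det\varphi_i|\,d(\varphi_i,g\varphi_i)\le D^++R^2\tau$. Theorem 9 now gives
$$\operatorname{mass}(m_\Delta)\le P(D^++2R^2\zeta),\qquad\int_\Delta(F-m_\Delta)_+\le PR^2\zeta.\tag{6}$$

Let $M$ be the largest of these masses. If $M<\mu/2$, then by (5) and (6) the integral of $F$ over each triangle is below $\mu$. So $D(C,g)=0$, and we answer $0$. Otherwise (5) and (6) force $D^+>0$. Hence $D^+\ge\mu$ and $M\le2PD^+$.

In that case, run $s=O(P\epsilon^{-2}\log N)$ trials for $F\mathbf 1_\Delta$ with each envelope $m_\Delta$. Let $S$ be the sum over triangles of the averages, and let $I$ be its mean. By (5) and (6),
$$D(C,g)-\epsilon M/P\le I\le D(C,g).$$
The variable $S$ is a sum of independent terms in $[0,M/s]$. By Bernstein's inequality, with high probability
$$|S-I|\le\epsilon I+O\!\left(\frac{M\log N}{\epsilon s}\right)\le\epsilon I+\epsilon M/P .$$
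Answer $\hat D=(S+2\epsilon M/P)/(1-\epsilon)$. Then $\hat D\ge I+\epsilon M/P\ge D(C,g)$, and
$$\hat D\le\frac{(1+\epsilon)D(C,g)+6\epsilon D^+}{1-\epsilon}\le D(C,g)+16\epsilon D^+ .$$
Replace $\epsilon$ by $\epsilon/16$. The time and space bounds follow from Lemma 4 and Theorem 9. □

Among nested regions, the margin can matter only rarely. Let $C$ be convex, and consider those of $C,C^\sigma,C^{2\sigma},\dots$ that form queries with $g$. Their distances are nondecreasing, and the nonzero ones lie in a polynomial range. Only $O(\log N)$ steps can more than double the distance. For every other region in the sequence, Theorem 11 gives a true factor $1+2\epsilon$.

### 4.3. Scaling the Values

Two cities may show the same pattern at different traffic levels. To allow for this, we let windows act on values as well as on positions.

**Theorem 12** *Let the entries be integers of $O(\log N)$ bits, and fix $p>0$. Theorem 11 remains true if each query also supplies $O(\log N)$-bit rationals $\alpha\ne0$ and $\beta$, and the integrand is $|Z(x)-\alpha Z(gx)-\beta|^p$.*

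**Proof:** Multiply the entries and all offsets $\beta$ by a common factor $N^{-O(1)}$, so that $|\beta|$, $|Z|$ and $|\alpha Z+\beta|$ are always at most $1/(10N)\le\delta/10$. The nonzero values of the integrand then lie in $[N^{-O(1)},1]$.

Extend a window to a pair $(\varphi,\nu)$, where $\nu$ is an invertible affine map of the line. Its *view* is $u\mapsto\nu^{-1}(Z(\varphi u))$, and $F$ is now the $p$th power of the absolute difference of two views. In a query, the first window has $\nu$ equal to the identity, and the second has $\nu^{-1}(y)=\alpha y+\beta$. Write extended windows as block-diagonal $5\times5$ matrices, and define $|\cdot|$ and $\operatorname{dist}$ as before. Subdivision and Lemma 8 act only on $\varphi$. Three steps need adjusting.

*Lemma 4.* Add to the label the sign of $\alpha$ and the value of $\ln|\alpha|$ rounded down to a multiple of $\delta/4$. This multiplies $W$ by $O(\delta^{-1}\log N)$. For equal labels,
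$$\nu^{-1}\nu'(y)=(\alpha/\alpha')y+\beta-(\alpha/\alpha')\beta',$$
and this map is within $\delta$ of the identity.

*Lemma 6.* There are eight free entries, and so $O(T^8)$ slots per depth. The rounding is still fine enough, because $\sqrt8/12<1/4$.

*Lemma 7.* The value part of $h_i$ changes both views by the same affine map, whose slope has absolute value at most $2$. This multiplies $F$ by at most $2^p$. We absorb the factor into $\Gamma$. In the last step of the chain, the two views differ by $O(T^{-k})$ off the exceptional set and by at most $1$ on it. That step still contributes at most $\tau$ if $c'$ is large enough in terms of $p$.

The remaining arguments are unchanged. □

### 4.4. Worst-Case Query Time

**Theorem 13** *In the setting of Theorem 11 or Theorem 12, polynomial-time preprocessing yields, with high probability, a static structure of size $O^*(N\kappa^2/\sigma^2)$. It answers any query with $v$ vertices in worst-case time $O^*(v/\epsilon^2)$, and the answer satisfies (1) with high probability.*

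**Proof:** At the given precision there are polynomially many queries whose polygon is a triangle. Run the procedure of Section 3.4 on all their root tiles, and repeat this pass until a pass inserts no link. There are $O^*(W)$ insertions in all, so the number of passes is polynomial and Theorem 9 applies.

In the last pass, every call of positive level returned in step 2. Freeze the structures. Step 1 is deterministic, so from now on it returns those same envelopes, and steps 2 and 3 can be omitted. Answer queries from these envelopes as in Theorem 11. □

## 5. Conclusion

Cheap comparison of regions does not depend on their being upright rectangles related by a translation. Given a tolerance of a fraction of a cell at the boundary, polygons can be compared under rotation, dilation, bounded shear and rescaling of values. The total time is almost linear in the size of the table plus the size of the queries. A mining algorithm may choose each comparison after seeing the earlier answers.

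The results are asymptotic. The hidden factors are large, and we have not run experiments. We leave open whether the margin and the dependence on the condition number can be removed, whether the overhead can be made polylogarithmic, and whether the worst-case bound can be reached with almost linear preprocessing.

## References

[1] A. Amir, A. Butman, M. Crochemore, G. M. Landau, and M. Schaps. Two-dimensional pattern matching with rotations. *Theoretical Computer Science*, 314, 2004.

[2] A. Andoni, C. Stein, and P. Zhong. Parallel approximate undirected shortest paths via low hop emulators. In *STOC*, 2020.

[3] E. Arias-Castro, D. L. Donoho, and X. Huo. Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Transactions on Information Theory*, 51, 2005.

[4] S. Arya and D. M. Mount. Approximate range searching. *Computational Geometry*, 17, 2000.

[5] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 1988.

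[6] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68, 2004.

[7] A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50, 2003.

[8] I. Boneh, D. Fried, S. Golan, and M. Kraus. Hamming distance oracle. arXiv:2407.05430, 2024.

[9] M. L. Brady. A fast discrete approximation algorithm for the Radon transform. *SIAM Journal on Computing*, 27, 1998.

[10] G. Cormode, P. Indyk, N. Koudas, and S. Muthukrishnan. Fast mining of massive tabular data via approximate distance computations. In *ICDE*, 2002.

[11] K. Efremenko and E. Porat. Approximating general metric distances between a pattern and a text. arXiv:0802.1427, 2008.

[12] N. Fischer, Y. Kirkpatrick, and V. Nakos. Faster approximate text-to-pattern Hamming distances via near-optimal sumset estimation. arXiv:2611.05725, 2026.

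[13] S. Forster, Y. Nazari, and M. Probst Gutenberg. Deterministic incremental APSP with polylogarithmic update time and stretch. arXiv:2211.04217, 2022.

[14] M. Furst, J. Hopcroft, and E. Luks. Polynomial-time algorithms for permutation groups. In *FOCS*, 1980.

[15] P. Gawrychowski, T. Kociumaka, W. Rytter, and T. Waleń. Faster longest common extension queries in strings over general alphabets. In *CPM*, 2016.

[16] C. Hundt and M. Liśkiewicz. On the complexity of affine image matching. In *STACS*, 2007.

[17] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM*, 53, 2006.

[18] R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10, 1989.

[19] S. Korman, D. Reichman, G. Tsur, and S. Avidan. Fast-Match: Fast affine template matching. In *CVPR*, 2013.

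[20] C. C. Sims. Computational methods in the study of permutation groups. In *Computational Problems in Abstract Algebra*, Pergamon, 1970.

[21] J. Studený and P. Uznański. Approximating approximate pattern matching. arXiv:1810.01676, 2018.
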